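\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\qo}{q^{\circ}}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Memoryless portfolio allocation: the sharp worst-case price of small transaction fees for continuous rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Onflow algorithm of Turinici and Brugi\`ere is designed to be model free and robust to transaction fees, and it remembers nothing but its current allocation. We determine how robust an algorithm of this kind can be. We consider all deterministic rules for $K\ge2$ assets that store $K-1$ real numbers and update them continuously. The criterion is the worst-case regret against the best constant rebalanced portfolio, both sides paying a proportional fee $\xi$.

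For fixed $K$ and $\xi\to0$, the optimal long-run regret per period is $(1+o(1))\,\xi^2/2$. The lower bound allows any dependence on the date and the horizon, and needs no modulus of continuity. It is attained by a multiplicative update centered at an expectile of the price relatives. If the stored state is the allocation itself and the price relatives are unrestricted, we also prove that the regret over $T$ periods is at least $\xi^2T/(17K)-1$ for every $0<\xi\le2.5\%$.

Thus a small fee destroys universality for the whole class, including Onflow with any parameter schedule, although the class contains universal rules when there is no fee. The sharp lower bound uses only $K+1$ benchmark portfolios. Against these, one additional real number of memory makes the regret bounded.
\end{abstract}

\section{Motivation and literature review}\label{sec:intro}

A portfolio strategy is \emph{universal} if, on every price sequence, its growth rate is asymptotically at least that of the best constant rebalanced portfolio (CRP). The first such strategy, due to \citet{cover}, tracks the wealth of all CRPs. In a market without fees this bookkeeping is unnecessary. The multiplicative update of \citet{helmbold} computes the next allocation from the current one and the last price move, and has regret $O(\sqrt T)$ for bounded price relatives. The Soft-Bayes update of \citet{orseau} does the same with no bound on the prices. Memory remains an active subject in the fee-free problem, see \citet{recent}.

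With proportional fees, \citet{blum} proved that Cover's strategy is still universal, with regret $O(K\ln T)$ against the best fee-paying CRP. Many lighter procedures take fees into account. \citet{das} penalize the distance between successive target allocations, a cost that a CRP does not incur. \citet{uziel} and \citet{xie} combine base strategies in a cost-aware way. The Onflow algorithm of \citet{onflow} keeps the minimal architecture of the multiplicative update. It moves the allocation along a gradient flow that includes the fee, measured from the holdings after the price move. Its authors obtain good empirical results at a fee of $2\%$. Their convergence theorem assumes log-normal prices, exact gradients and no fee. They leave open both the theory with fees and the choice of the flow duration as a function of the fee.

We ask for the best model free guarantee available to this architecture, whatever the flow, the parameterization or the tuning. For deterministic continuous rules with $K-1$ real numbers of memory, the answer as the fee $\xi$ tends to zero is a loss of $\xi^2/2$ per period. In particular, the universality of Helmbold et al.\ and that of Blum and Kalai cannot be combined in one such rule. We know of no earlier linear lower bound for this class.

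Memory lower bounds in online learning are usually counted in bits \citep{pengzhang,pengrub} and do not apply to exact real numbers. The Borsuk--Ulam theorem is a known tool for continuous memory: \citet{andersson} use it to find two inputs that a streaming algorithm confuses. Such confusion is not enough here, because $K-1$ numbers can record the relative prices exactly. We show that a rule which does record them has no room for anything else, and then bound the performance of these rules by a random walk argument. Our upper bound adapts the Prod update of \citet{prod} and its analysis by \citet{orseau}.

Section~\ref{sec:def} defines the rules and the optimal update. Section~\ref{sec:theory} contains the theorem and its proof. Section~\ref{sec:disc} discusses orders of magnitude and variants, and Section~\ref{sec:concl} concludes.

\section{Memoryless rules: intuition and formal definition}\label{sec:def}

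There are $K\ge2$ assets and $T$ periods. Allocations belong to the unit simplex $\Scal_K\subset\R^K$, with vertices $e_1,\dots,e_K$. The price relatives $f_t$ of period $t$ belong to
\[
\Fcal_D=\{f\in(0,\infty)^K:\ |\ln f(k)|\le D\text{ for all }k\},\qquad 0<D\le\infty .
\]
We write $\odot$ for the componentwise product. Quotients, signs and exponentials of vectors are also taken componentwise. A price move $f$ turns the allocation $\pi$ into $\pi\diamond f=\pi\odot f/\langle\pi,f\rangle$.

A fraction $\xi\in(0,1/2]$ of each amount bought or sold is charged. Passing from the allocation $y$ to the allocation $\pi$ multiplies the wealth by the solution $c=c(y,\pi)$ of the self-financing equation
\begin{equation}\label{eq:c}
c+\xi\|c\pi-y\|_1=1 .
\end{equation}
The left side is strictly increasing in $c$, so the solution is unique and lies in $(0,1]$. Put $\ell(y,\pi)=-\ln c(y,\pi)$. From $\|\pi-y\|_1-(1-c)\le\|c\pi-y\|_1\le c\|\pi-y\|_1+(1-c)$ we get
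\begin{equation}\label{eq:fee}
\frac{\xi}{1+\xi}\|\pi-y\|_1\le1-c\le\ell(y,\pi)\le\frac{1-c}{c}\le\frac{\xi}{1-\xi}\|\pi-y\|_1 .
\end{equation}
If $c_1=c(y,\pi)$ and $c_2=c(\pi,\pi')$, then
$c_1c_2+\xi\|c_1c_2\pi'-y\|_1\le c_1(c_2+\xi\|c_2\pi'-\pi\|_1)+\xi\|c_1\pi-y\|_1=1$. Hence
\begin{equation}\label{eq:tri}
\ell(y,\pi')\le\ell(y,\pi)+\ell(\pi,\pi').
\end{equation}

A strategy that holds $\pi_t$ at the start of period $t$ has final wealth $\Vcal_T$ given by
\[
\ln\Vcal_T=\sum_{t=1}^T\big[\ln\langle\pi_t,f_t\rangle-\ell(\pi_t\diamond f_t,\pi_{t+1})\big].
\]
For the CRP $\pi_t\equiv q$ this gives $\Vcal_T(q)=\prod_tg(q,f_t)$, with $g(q,f)=\langle q,f\rangle\,c(q\diamond f,q)$. The worst-case regret of a strategy against a set $Q\subset\Scal_K$ is
\[
\Reg_T(Q)=\sup_{f_1,\dots,f_T\in\Fcal_D}\ \sup_{q\in Q}\ \big[\ln\Vcal_T(q)-\ln\Vcal_T\big].
\]
A period with $f_t=\one$ is called \emph{flat}. Its contribution to the regret is nonnegative.

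\subsection{The class of rules}

A \emph{rule with $m$ registers} consists of sets $Z_t\subset\R^m$, an initial state $z_1\in Z_1$, continuous maps $\Phi_t:Z_t\times\Fcal_D\to Z_{t+1}$ and arbitrary maps $P_t:Z_t\to\Scal_K$. It operates by
\[
z_{t+1}=\Phi_t(z_t,f_t),\qquad\pi_t=P_t(z_t).
\]
All these objects may depend on $K,D,\xi$ and $T$. The rule is \emph{memoryless} if its state is its allocation, that is, $\pi_{t+1}=\Phi_t(\pi_t,f_t)$ with $\Phi_t$ continuous. A memoryless rule has $K-1$ registers.

Onflow is memoryless. It sets $\pi_t=S(H_t)$, where $S$ is the softmax map and $H_1=0$. It obtains $H_{t+1}$ by following from $H_t$, for a duration $\tau$, the ascending gradient flow of
\[
H\mapsto\ln\langle S(H),f_t\rangle-\xi\sum_k\sqrt{[S(H)(k)-(\pi_t\diamond f_t)(k)]^2+a^2},\qquad a>0 .
\]
The vector field is bounded and smooth in $(H,H_t,f_t)$. It is tangent to the hyperplane $\sum_kH(k)=0$, which $S$ maps homeomorphically onto the open simplex. This gives the required continuity for any schedule $(\tau_t,a_t)$. The multiplicative update, Soft-Bayes, projected gradient ascent and buy-and-hold are also memoryless.

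The difficulty created by fees is visible with two assets. Let $f_t$ alternate between $(e^x,e^{-x})$ and $(e^{-x},e^x)$, with $x>0$. Neither asset grows, and the balanced CRP earns the factor
\[
g=\cosh x-\xi\sinh x
\]
per period. For large $x$ we have $g>1$, and one should rebalance. For $\tanh x=\xi$ we have $\ln g=\frac12\ln(1-\xi^2)\approx-\xi^2/2$, and one should not trade. A universal rule therefore has to learn which regime prevails, as well as which assets are doing well. We will see that the latter task already occupies $K-1$ registers.

\subsection{The expectile update}

Let $\rho(v)=v-\xi|v|=\min\{(1-\xi)v,(1+\xi)v\}$. This function is strictly increasing, positively homogeneous and superadditive. Multiplying \eqref{eq:c} by $\langle q,f\rangle$ shows that $g(q,f)$ is the unique root of
\begin{equation}\label{eq:expectile}
\sum_kq(k)\,\rho\big(f(k)-g\big)=0 .
\end{equation}
In the terminology of \citet{newey}, it is the expectile of level $(1-\xi)/2$ of $f$ under $q$. It is continuous in $(q,f)$ and lies between $\min f$ and $\max f$.

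\begin{algorithm}[ht]
\caption{Expectile update}\label{algo}
\textbf{Inputs:} fee $\xi$, step $\eta\in(0,1/3]$.\quad\textbf{Outputs:} allocations $\pi_t$.
\begin{algorithmic}[1]
\State $\pi_1=\one/K$
\For{$t=1,\dots,T$}
\State observe $f_t$ and compute $g_t=g(\pi_t,f_t)$ from \eqref{eq:expectile}
\State $r_t(k)=\rho\big(f_t(k)/g_t-1\big)$ for $k=1,\dots,K$
\State $\pi_{t+1}=\pi_t\odot(\one+\eta r_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{algo} we have $\langle\pi_t,r_t\rangle=0$ and $r_t(k)\ge-3/2$. The allocations thus stay in the open simplex, and the algorithm is a memoryless rule. For $\xi=0$ it is Soft-Bayes.

\section{Theoretical results}\label{sec:theory}

We use the notation
\[
\qo=\Big(\frac12,\frac1{2(K-1)},\dots,\frac1{2(K-1)}\Big),\qquad Q^\circ=\{\qo,e_1,\dots,e_K\},
\]
and $\kappa(\xi)=-\ln(1-\xi)-\xi=\xi^2/2+O(\xi^3)$.

Besides Brouwer's fixed point theorem we need one fact from topology. It follows from Borsuk's theorem, that an odd map has odd degree, and from the homotopy invariance of the degree \citep[Theorems 3.1 and 4.1]{deimling}.

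\begin{quote}
\textbf{(B)} Let $B$ be a closed ball centered at $0$ in a normed space of dimension $m\ge1$. Let $h:B\times[0,1]\to\R^m$ be continuous, with no zero on $\partial B\times[0,1]$. If $h(\cdot,1)$ is odd, then $h(\cdot,0)$ has a zero.
\end{quote}

\begin{theorem}\label{thm}
Let $K\ge2$, $0<D\le\infty$ and $0<\xi\le1/2$.
\begin{enumerate}
\item\label{it:lower} For every $\varepsilon>0$ there are $\xi_0=\xi_0(K,D,\varepsilon)>0$ and $T_0=T_0(\varepsilon)$ such that, for $\xi\le\xi_0$ and $T\ge T_0$, every rule with $K-1$ registers satisfies
\[
\Reg_T(\Scal_K)\ge\Reg_T(Q^\circ)\ge(1-\varepsilon)\frac{\xi^2}{2}\,T .
\]
\item\label{it:upper} Let $M=\min\{K,e^{2D}\}$ and $T\ge\ln K$. Algorithm~\ref{algo} with $\eta=\sqrt{\ln K/(13MT)}$ satisfies
\[
\Reg_T(\Scal_K)\le\kappa(\xi)\,T+8\sqrt{MT\ln K}.
\]
\item\label{it:explicit} If $D=\infty$ and $\xi\le1/40$, then for every $T$ every memoryless rule satisfies
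\[
\Reg_T(\Scal_K)\ge\frac{\xi^2T}{17K}-1 .
\]
\item\label{it:more} There is a rule with $K$ registers such that $\Reg_T(Q^\circ)\le\ln(K+1)$ for every $T$.
\end{enumerate}
\end{theorem}

Let $\mathcal R_T(\xi)$ be the infimum of $\Reg_T(\Scal_K)$ over rules with $K-1$ registers, or over memoryless rules. In both cases items \ref{it:lower} and \ref{it:upper} give, for all $K$ and $D$,
\[
\lim_{\xi\to0}\ \liminf_{T\to\infty}\frac{\mathcal R_T(\xi)}{\xi^2T}
=\lim_{\xi\to0}\ \limsup_{T\to\infty}\frac{\mathcal R_T(\xi)}{\xi^2T}=\frac12 .
\]
Item~\ref{it:more} is the classical splitting of wealth, as in \citet{blum}. We include it because it shows that the number of registers in the bound on $\Reg_T(Q^\circ)$ cannot be increased.

\begin{proof}
\textbf{Proof of item \ref{it:lower}.}
We build $K+1$ markets, one for each member of $Q^\circ$. They are made of short blocks, and at the end of each block the rule is in the same state in all of them.

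\medskip\noindent\emph{Notation.}
Fix a perfect square $n$, large enough that $b_n:=n/2-7n^{3/4}\ge n/3$. Put
\[
\delta=\xi^{3/4},\qquad\nu=\xi^{3/2},\qquad E=\{x\in\R^K:\langle\qo,x\rangle=0\},\qquad s=(1,-1,\dots,-1)\in E .
\]
The symbols $O$ and $o$ refer to $\xi\to0$. The implied bounds depend only on $K$ and $n$, and never on the rule, the date or the state.

All price relatives will have the form $e^x$, with a \emph{move} $x\in E$ such that $\|x\|_\infty=O(\delta)$. They belong to $\Fcal_D$ for small $\xi$. Uniformly in $\pi\in\Scal_K$,
\begin{align}
\ln\langle\pi,e^x\rangle&=\langle\pi,x\rangle+\tfrac12\Var_\pi(x)+O(\|x\|_\infty^3),\label{eq:t1}\\
\pi\diamond e^x&=\pi+\pi\odot(x-\langle\pi,x\rangle\one)+O(\|x\|_\infty^2),\label{eq:t2}
\end{align}
where $\Var_\pi(x)=\langle\pi,x\odot x\rangle-\langle\pi,x\rangle^2$. Let $\gamma(x)=\ln g(\qo,e^x)$. Jensen's inequality gives $\langle\qo,e^x\rangle\ge1$, so by \eqref{eq:fee} and \eqref{eq:t2},
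\begin{equation}\label{eq:gam}
\gamma(x)\ge-O(\xi\|x\|_\infty).
\end{equation}

Fix a date $t$ at which at least $n+2$ periods remain, and a state $z\in Z_t$. For a sequence of moves $\omega=(x_1,\dots,x_i)$ played from there, let $Z(\omega)\in\R^{K-1}$ be the final state. Let $L(\omega)$ be the \emph{loss} of the rule, that is, the decrease of its log-wealth, fees included. Put $X(\omega)=\sum_jx_j$ and $\Gamma(\omega)=\sum_j\gamma(x_j)$. The regret along $\omega$ is $L(\omega)+X(\omega)(k)$ against $e_k$, and $L(\omega)+\Gamma(\omega)$ against $\qo$.

A \emph{block} is a family of paths $\omega^0,\omega^1,\dots,\omega^K$ with the same length, at most $n+2$, and the same final state. Its scores are
\[
\alpha=L(\omega^0)+\Gamma(\omega^0),\qquad
\beta=\sum_{k=1}^K\qo(k)\big[L(\omega^k)+X(\omega^k)(k)\big].
\]
If $\omega^1=\dots=\omega^K$, then $\beta=L(\omega^1)$, since $X(\omega^1)\in E$.

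\medskip\noindent\textbf{Claim.} \emph{If $\xi$ is small enough in terms of $K,D,n$, then from every such $(t,z)$ there is a block of one of the following two types:}
\[
\text{(I)}\quad\beta\ge b_n\xi^2\ \text{ and }\ \alpha+\beta\ge0;
\qquad\qquad
\text{(II)}\quad\beta\ge0\ \text{ and }\ \alpha\ge\tfrac13n^{5/4}\xi^2 .
\]

Call a path \emph{short} if it has at most $n+1$ moves, each with $\|x\|_\infty\le(n+1)\xi$. The empty path is short. The short paths of a given length form a convex set, on which $Z$ is continuous. Call an allocation $\pi$ \emph{near} if $\|\pi-\qo\|_1\le\delta$. In that case $|\langle\pi,x\rangle|=|\langle\pi-\qo,x\rangle|\le\delta\|x\|_\infty$ for $x\in E$. Fees are nonnegative, so if each move of a short path $\omega$ starts from a near allocation, \eqref{eq:t1} and \eqref{eq:gam} give
\begin{equation}\label{eq:crude}
L(\omega)\ge-O(\xi^{7/4}),\qquad\Gamma(\omega)\ge-O(\xi^2).
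\end{equation}

\medskip\noindent\emph{Case 1: some short path ends at an allocation $\pi$ that is not near.}
Take such a path of minimal length, so that \eqref{eq:crude} holds for it. Let $\sigma=\sign(\qo-\pi)$ and append the move $x=\delta(\sigma-\langle\qo,\sigma\rangle\one)$. Then $\langle\pi,x\rangle=-\delta\|\pi-\qo\|_1\le-\delta^2$ and $\Var_\pi(x)\le\delta^2$. By \eqref{eq:t1} the loss on this move is at least $\delta^2/2-O(\delta^3)$, and $\gamma(x)\ge-O(\xi^{7/4})$. Use the extended path for all of $\omega^0,\dots,\omega^K$. Both scores are at least $\xi^{3/2}/2-O(\xi^{7/4})$, so the block has type (I).

From now on every short path ends at a near allocation, and \eqref{eq:crude} holds for all short paths.

\medskip\noindent\emph{Case 2: two short paths $\omega,\omega'$ of equal length satisfy $Z(\omega)=Z(\omega')$ and $\|X(\omega)-X(\omega')\|_\infty\ge\nu$.}
Let $\omega^0=\omega$. For $k\ge1$ let $\omega^k$ be whichever of $\omega,\omega'$ has the larger value of $X(\cdot)(k)$. Both totals lie in $E$, so
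\[
\sum_k\qo(k)X(\omega^k)(k)=\frac12\sum_k\qo(k)\,|X(\omega)(k)-X(\omega')(k)|\ge\frac{\nu}{4K}.
\]
Thus $\beta\ge\xi^{3/2}/(4K)-O(\xi^{7/4})$ and $\alpha\ge-O(\xi^{7/4})$. The block has type (I).

\medskip\noindent\emph{Case 3: neither of the above.}
We first show that the rule can be steered along a recombining lattice of states. The nodes are $(0,0)$ and the integer pairs $(i,j)$ with $1\le i\le n+1$ and $|j|\le n$. Let $\omega_{i,j}=(0,\dots,0,j\xi s)$, of length $i$, with $\omega_{0,0}$ empty, and let $z_{i,j}=Z(\omega_{i,j})$.

Take two nodes $(i,j)$ and $(i+1,j')$ such that $d=j'-j$ satisfies $|d|\le n$. Let $B=\{u\in E:\|u\|_\infty\le\nu\}$. For $u\in B$ let $\omega[u]$ be $\omega_{i,j}$ followed by the move $d\xi s+u$. This path is short. Define
\[
h(u,\lambda)=Z\big(\omega[u]\big)-Z\big((1-\lambda)\,\omega_{i+1,j'}+\lambda\,\omega[-u]\big),\qquad 0\le\lambda\le1 .
\]
The totals $X$ of the two paths in this formula differ by $(1+\lambda)u$. Since Case 2 is excluded, $h$ has no zero with $\|u\|_\infty=\nu$. Moreover $h(\cdot,1)$ is odd, and $h$ takes values in $\R^{K-1}$ with $K-1=\dim E$. By (B) there is $u\in B$ with $h(u,0)=0$. In other words,
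\begin{equation}\label{eq:steer}
\text{some move }x=d\xi s+u,\ u\in B,\text{ takes the state }z_{i,j}\text{ exactly to }z_{i+1,j'} .
\end{equation}
This is the only place where the number of registers is used. Fix one such move for each pair of nodes as above, with $x=0$ when $j=j'=0$.

Let $\pi_{i,j}$ be the allocation at the node $(i,j)$ and $\psi_{i,j}=\langle s,\pi_{i,j}\rangle$, so that $|\psi_{i,j}|\le\delta$. For the move \eqref{eq:steer} we have $|\langle\pi_{i,j},u\rangle|\le\delta\nu=o(\xi^2)$ and $\Var_{\pi_{i,j}}(s)=1-\psi_{i,j}^2=1-o(1)$. Hence \eqref{eq:fee}, \eqref{eq:t1} and \eqref{eq:t2} yield
\begin{align}
\ln\langle\pi_{i,j},e^x\rangle&=d\xi\psi_{i,j}+\tfrac12d^2\xi^2+o(\xi^2),\label{eq:ret}\\
\gamma(x)&=\tfrac12d^2\xi^2-|d|\xi^2+o(\xi^2),\label{eq:crp}
\end{align}
and $\langle s,\pi_{i,j}\diamond e^x\rangle=\psi_{i,j}+d\xi+o(\xi)$. When $|d|=1$, the inequality $\|v\|_1\ge d\langle s,v\rangle$ and \eqref{eq:fee} bound the fee of the rule from below:
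\[
\ell(\pi_{i,j}\diamond e^x,\pi_{i+1,j'})\ge\xi^2+d\xi(\psi_{i,j}-\psi_{i+1,j'})+o(\xi^2).
\]
Subtracting \eqref{eq:ret}, we find that for $|d|=1$ the loss on the move is at least
\begin{equation}\label{eq:unit}
\tfrac12\xi^2-d\xi\,\psi_{i+1,j'}+o(\xi^2).
\end{equation}
To avoid losing $\xi^2/2$, the rule must therefore let its allocation follow the price. We measure how much it does so by
\[
\Lambda_i=\max_{0\le j\le n}\Big\{\frac{j\xi}2(\psi_{i,j}-\psi_{i,-j})-2j\xi^2\Big\}\ge0,\qquad1\le i\le n .
\]

\medskip\noindent\emph{Case 3a: $\sum_i\Lambda_i\ge n^{5/4}\xi^2$.}
Consider the two detours $(i-1,0)\to(i,\pm j)\to(i+1,0)$. By \eqref{eq:ret} and \eqref{eq:crp}, ignoring the fees of the rule, their regrets against $\qo$ are at least
\[
\pm j\xi(\psi_{i,\pm j}-\psi_{i-1,0})-2j\xi^2+o(\xi^2).
\]
Average over the sign and maximize over $j$. For each $i$ we obtain a detour with regret at least $\Lambda_i+o(\xi^2)$.

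Either the even or the odd indices carry at least half of $\sum_i\Lambda_i$, and detours whose indices have the same parity use disjoint periods. Let $\omega^0$ go from $(0,0)$ to $(n+1,0)$ by these detours, with flat periods elsewhere. Let $\omega^1=\dots=\omega^K=\omega_{n+1,0}$, which is entirely flat. All these paths end at $z_{n+1,0}$. We have $\beta\ge0$ and $\alpha\ge n^{5/4}\xi^2/2+o(\xi^2)$, so the block has type (II).

\medskip\noindent\emph{Case 3b: $\sum_i\Lambda_i<n^{5/4}\xi^2$.}
Let $d_1,\dots,d_n$ be independent uniform signs and $J_i=d_1+\dots+d_i$. Use \eqref{eq:steer} to follow the nodes $(i,J_i)$, $0\le i\le n$.

For $i\le\sqrt n$ we ignore the fee. Since $d_i$ is independent of $J_{i-1}$, \eqref{eq:ret} shows that the expected loss on move $i$ is at least $-\xi^2/2+o(\xi^2)$. For $i>\sqrt n$ we use \eqref{eq:unit}. Exchangeability gives $\E[d_i\mid J_i]=J_i/i$, and $J_i$ is symmetric with $\E|J_i|\le\sqrt i$. Therefore
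\[
\xi\,\E[d_i\psi_{i,J_i}]=\frac1i\,\E\Big[\frac{|J_i|\xi}2\big(\psi_{i,|J_i|}-\psi_{i,-|J_i|}\big)\Big]
\le\frac{\Lambda_i}{i}+\frac{2\xi^2}{\sqrt i}.
\]
We have $\sum_{i>\sqrt n}\Lambda_i/i\le n^{3/4}\xi^2$ and $\sum_{i\le n}2/\sqrt i\le4\sqrt n$. Summing over the moves,
\[
\E[L]\ge\Big(\frac n2-\sqrt n-n^{3/4}-4\sqrt n+o(1)\Big)\xi^2\ge b_n\xi^2
\]
for small $\xi$. Choose a realization with $L\ge b_n\xi^2$ and use it for all of $\omega^0,\dots,\omega^K$. Then $\beta=L$. By \eqref{eq:crp}, $\alpha+\beta=2L-n\xi^2/2+o(\xi^2)$, which is nonnegative because $b_n\ge n/3$. The block has type (I), and the Claim is proved.

\medskip\noindent\emph{Concatenation.}
Apply the Claim $N=\lfloor T/(n+2)\rfloor$ times, first from $z_1$ and then from the common final state of the previous block. For $k=0,\dots,K$, market $k$ is the concatenation of the paths $\omega^k$, completed by flat periods. Let $R=\Reg_T(Q^\circ)$. Market $0$ gives $R\ge\sum\alpha$, where the sum runs over the blocks. Averaging the regret of market $k$ against $e_k$ with weights $\qo(k)$ gives $R\ge\sum\beta$.

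Write $N=N_{\rm I}+N_{\rm II}$ according to the types. Both types satisfy $\beta\ge0$ and $\alpha+\beta\ge0$, so
\[
R\ge N_{\rm I}\,b_n\xi^2,\qquad 2R\ge\tfrac13N_{\rm II}\,n^{5/4}\xi^2,
\qquad\text{whence}\qquad
R\ge\frac{\lfloor T/(n+2)\rfloor}{1/b_n+6n^{-5/4}}\;\xi^2 .
\]
As $n\to\infty$ we have $(n+2)(1/b_n+6n^{-5/4})\to2$. It remains to choose $n$ in terms of $\varepsilon$, and then $T_0$ and $\xi_0$.

\bigskip\noindent\textbf{Proof of item \ref{it:upper}.}
Fix $q\in\Scal_K$ and put $\lambda_t=g(q,f_t)/g_t$. Write
\[
\frac{f_t(k)}{g_t}-1=\frac{f_t(k)-g(q,f_t)}{g_t}+(\lambda_t-1).
\]
Superadditivity of $\rho$ and \eqref{eq:expectile} give $\langle q,r_t\rangle\ge\rho(\lambda_t-1)$. Also $\max_{v>0}[\ln v-b(v-1)]=b-1-\ln b\le\kappa(\xi)$ for $b=1\pm\xi$. Hence $\rho(v-1)\ge\ln v-\kappa(\xi)$ for all $v>0$.

Let $\theta_t=1/(1+\eta\max_kr_t(k))\in(0,1]$. The two inequalities just obtained imply
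\begin{equation}\label{eq:u1}
\theta_t\langle q,r_t\rangle\ge\rho(\theta_t\lambda_t-\theta_t)\ge\rho(\theta_t\lambda_t-1)\ge\ln\lambda_t+\ln\theta_t-\kappa(\xi).
\end{equation}
Now use $\ln(1+v)\ge v/(1+v)$ for $v\ge0$, and $\ln(1+v)\ge v-v^2$ for $-1/2\le v\le0$. Since $r_t(k)\ge-3/2$, we get for every $k$
\begin{equation}\label{eq:u2}
\frac1\eta\ln\big(1+\eta r_t(k)\big)\ge\theta_tr_t(k)-\frac32(1-\theta_t)-\frac94\eta .
\end{equation}
Average \eqref{eq:u2} with weights $q(k)$ and sum over $t$. The left side becomes $\eta^{-1}\sum_kq(k)\ln(K\pi_{T+1}(k))\le\eta^{-1}\ln K$. With \eqref{eq:u1} and $1-\theta_t\le\ln(1/\theta_t)$, this gives
\[
\sum_t\ln\lambda_t\le\kappa(\xi)T+\frac{\ln K}\eta+\frac52\sum_t\ln\frac1{\theta_t}+\frac94\eta T .
\]

We bound the remaining sum in two ways. First, $r_t(k)\le e^{2D}$, so $\ln(1/\theta_t)\le\eta e^{2D}$. Second, $\ln(1+\eta r_t(k))\ge-3\eta$ for all $k$, so by concavity of the logarithm
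\[
\sum_t\ln\frac1{\theta_t}\le\sum_{t,k}\big[\ln(1+\eta r_t(k))+3\eta\big]
=\sum_k\ln\big(K\pi_{T+1}(k)\big)+3K\eta T\le3K\eta T .
\]
The sum is thus at most $3M\eta T$.

Finally, $\langle\pi_t,r_t\rangle=0$ and $r_t(k)\ge-3/2$ imply $\|\pi_{t+1}-\pi_t\|_1\le3\eta$. By \eqref{eq:fee} and \eqref{eq:tri}, $\ln\Vcal_T\ge\sum_t\ln g_t-3\eta T$. Altogether
\[
\ln\Vcal_T(q)-\ln\Vcal_T\le\kappa(\xi)T+\frac{\ln K}\eta+13M\eta T .
\]
The stated $\eta$ is smaller than $1/3$, and it gives the result since $2\sqrt{13}<8$.

\bigskip\noindent\textbf{Proof of item \ref{it:explicit}.}
Let $R=\Reg_T(\Scal_K)\ge0$, which we may assume finite. Every allocation that can be held in one of the periods $1,\dots,T$ then has positive entries, since an omitted asset could have an arbitrarily large price relative. Put
\[
\bar q=\frac{\one}K,\qquad\zeta=\frac\xi{3K},\qquad Y=\{y\in\Scal_K:\|y-\bar q\|_\infty\le\zeta\},\qquad y^*=\bar q+\zeta(e_1-e_2)\in Y .
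\]
The price relatives $y/\pi$ turn the allocation $\pi$ into $y$. We use a first market to find allocations from which the rule trades, and a second market to make it pay for these trades.

\medskip\noindent\emph{First market.}
Write $\Delta_t=\|\pi_t-\bar q\|_1$. In period $t$ proceed as follows.
\begin{itemize}
\item[(a)] If $\Delta_t>\zeta$, play $f_t=2\cdot\one+\sign(\bar q-\pi_t)$.
\item[(b)] If $\Delta_t\le\zeta$ and $f_t=y^*/\pi_t$ would give $\Delta_{t+1}>\zeta$, play this $f_t$.
\item[(c)] Otherwise call the date $t$ \emph{rigid}, record $p_t=\pi_t$, and play $f_t=\one$.
\end{itemize}
At a rigid date, $\|p_t-\bar q\|_1\le\zeta$. Since $\|y^*-\bar q\|_1=2\zeta$, we also have
\begin{equation}\label{eq:rigid}
\|\Phi_t(p_t,y^*/p_t)-y^*\|_1\ge\zeta .
\end{equation}

Let $w=\max f/\min f$. Any two allocations satisfy $\|p\diamond f-p'\diamond f\|_1\le w\|p-p'\|_1$. Indeed, if $\langle p,f\rangle\ge\langle p',f\rangle$, the positive part of each entry of $p\diamond f-p'\diamond f$ is at most $w$ times that of the same entry of $p-p'$, and both vectors have zero sum. Apply \eqref{eq:tri} along $\bar q\diamond f_t,\ \pi_t\diamond f_t,\ \pi_{t+1},\ \bar q$, and \eqref{eq:fee} with $\xi/(1-\xi)\le1/39$. Using $\ln v\ge1-1/v$, the regret of period $t$ against $\bar q$ is at least
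\[
\frac{\langle\bar q-\pi_t,f_t\rangle}{\langle\bar q,f_t\rangle}-\frac{w\Delta_t+\Delta_{t+1}}{39}.
\]
In case (a) this is at least $\Delta_t/3-(3\Delta_t+\Delta_{t+1})/39$. In case (b) we have $w\le1.05$ and $\Delta_t<\Delta_{t+1}$, so it is at least $-(0.025+2.05/39)\Delta_{t+1}\ge-\Delta_{t+1}/12$. In case (c) the period is flat.

Put $\widehat\Delta_t=\Delta_t$ if $\Delta_t>\zeta$, and $\widehat\Delta_t=0$ otherwise. In all three cases the regret of the period is at least $(\frac13-\frac4{39})\widehat\Delta_t-\frac1{12}\widehat\Delta_{t+1}$. Summing, $R\ge\frac17\sum_{t\le T}\widehat\Delta_t-\frac16$. Hence at most $(7R+7/6)/\zeta$ dates are of kind (a). Each date $t<T$ of kind (b) is followed by one of kind (a). So at most $(14R+3)/\zeta$ dates are not rigid.

\medskip\noindent\emph{Second market.}
In periods $1,\dots,T-1$ we use only price relatives $y/\pi_t$ with $y\in Y$, where $\pi_t$ now denotes the allocation in this new market. Call a trade from $y$ to $\pi'$ \emph{large} if $\|\pi'-y\|_1\ge\zeta$. For each even rigid date $t\le T-1$ we force a large trade in period $t-1$ or $t$.

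Let $G(y)=\Phi_{t-1}(\pi_{t-1},y/\pi_{t-1})$. If $\|G(y)-y\|_1\ge\zeta$ for some $y\in Y$, use this $y$. Otherwise the continuous map $y\mapsto p_t+y-G(y)$ sends $Y$ into $Y$, because $\|v\|_\infty\le\|v\|_1/2$ for vectors of zero sum. By Brouwer's theorem some $y\in Y$ has $G(y)=p_t$. Use this $y$ in period $t-1$ and $y^*$ in period $t$. By \eqref{eq:rigid} the second trade is large. In all unspecified periods use $y=\bar q$. The number $N$ of large trades satisfies
\[
N\ge T/2-1-(14R+3)/\zeta .
\]

A trade from $y\in Y$ to $\pi'$ multiplies the number of shares of asset $k$ by $1+v(k)/y(k)$, where $v=c\pi'-y$ and $c=c(y,\pi')$. By \eqref{eq:c}, $\sum_kv(k)=c-1=-\xi\|v\|_1$. Since $|1/(Ky(k))-1|\le\xi/2$,
\[
\frac1K\sum_k\ln\Big(1+\frac{v(k)}{y(k)}\Big)\le\sum_k\frac{v(k)}{Ky(k)}\le-\frac\xi2\|v\|_1=-\frac{1-c}2 .
\]
The right side is never positive. For a large trade it is at most $-\xi^2/(7K)$, by \eqref{eq:fee}.

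Normalize the initial prices and wealth to $1$, so that the rule starts with at most one share of each asset. In period $T$ it then holds at most $\exp(-N\xi^2/(7K))$ shares of some asset $k$. Let $f_T(k)\to\infty$, the other entries being $1$, and compare with $e_k$. We obtain
\[
R\ge\frac{N\xi^2}{7K}\ge\frac{\xi^2T}{14K}-6\xi R-1 .
\]
The result follows because $14(1+6\xi)\le17$.

\bigskip\noindent\textbf{Proof of item \ref{it:more}.}
For $q\in Q^\circ$ let $W_t^q=\Vcal_t(q)/(K+1)$, and let $W_t=\sum_qW_t^q$. The state $(W_t^q/W_t)_{q\in Q^\circ}$ lies in a simplex of dimension $K$ and is updated continuously. Set $\pi_{t+1}=\sum_q(W_t^q/W_t)\,q$. Summing the self-financing equations of the $K+1$ accounts and using the triangle inequality,
\[
W_t+\xi\|W_t\pi_{t+1}-W_{t-1}\pi_t\odot f_t\|_1\le W_{t-1}\langle\pi_t,f_t\rangle .
\]
The left side of \eqref{eq:c} is increasing, so $W_t/W_{t-1}\le\langle\pi_t,f_t\rangle\,c(\pi_t\diamond f_t,\pi_{t+1})$. Thus $\Vcal_T\ge W_T\ge\Vcal_T(q)/(K+1)$ for every $q\in Q^\circ$.
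\end{proof}

\begin{remark}
Continuity cannot be dropped from item~\ref{it:lower}. With discontinuous updates one register can encode the entire price history, and the rule can run the strategy of \citet{blum}. On the other hand, the proof uses no differentiability, no Lipschitz bound and no regularity of the maps $P_t$.
\end{remark}

\begin{remark}
\citet{onflow} replace \eqref{eq:c} by $c=1-\xi\|\pi-y\|_1$ or by $c=e^{-\xi\|\pi-y\|_1}$. Item~\ref{it:lower} holds under both conventions, because its proof uses only $\ell(y,\pi)=(1+O(\xi))\,\xi\|\pi-y\|_1$. The other items are stated for \eqref{eq:c}.
\end{remark}

\section{Orders of magnitude and discussion}\label{sec:disc}

Table~\ref{tab} converts the rate $\kappa(\xi)$ into annual terms for daily trading. These figures are long-run guarantees for Algorithm~\ref{algo}. They are proved optimal only in the limit $\xi\to0$, and we have not estimated $\xi_0$. At the fee of $2\%$ used in the Onflow experiments, the proved lower bound is that of item~\ref{it:explicit}. For two assets and unrestricted price relatives it is about $0.3\%$ per year in the long run.

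\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Fee $\xi$ & $0.1\%$ & $0.5\%$ & $1\%$ & $2\%$\\
\midrule
$252\,\kappa(\xi)$ & $0.013\%$ & $0.32\%$ & $1.27\%$ & $5.11\%$\\
\bottomrule
\end{tabular}
\caption{Upper bound on the long-run annual shortfall of Algorithm~\ref{algo} against the best CRP.}\label{tab}
\end{table}

The markets in the lower bounds are chosen against the rule. They contradict neither the convergence theorem nor the experiments of \citet{onflow}. They show that, for small fees, no schedule of $\tau$ and $a$ can turn the observed robustness into universality. The same holds for any replacement of the softmax or of the gradient flow that keeps the update continuous and memoryless.

A finite window of past prices does not remove the obstruction. Suppose that a rule with $K-1$ registers may also read $f_{t-W},\dots,f_{t-1}$ in $\Phi_t$ and $P_t$, with $\Phi_t$ jointly continuous. This covers the mini-batch variant of Onflow. Insert $W$ flat periods after each price move. Observed every $W+1$ periods, the rule becomes an ordinary rule with $K-1$ registers, and by \eqref{eq:tri} merging its intermediate trades can only lower its fees. For $\xi\le\xi_0$ and large $T$, item~\ref{it:lower} then gives a regret of at least $(1-\varepsilon)\lfloor T/(W+1)\rfloor\,\xi^2/2$. We do not claim that this dependence on $W$ is sharp.

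\section{Conclusion}\label{sec:concl}

Without fees, a portfolio rule can be universal while remembering only its allocation. With a small proportional fee $\xi$, every deterministic continuous rule with that amount of memory loses asymptotically at least $\xi^2/2$ per period to some CRP in some market, and the expectile update asymptotically loses no more. The proof shows why. A rule that tracks the prices with $K-1$ registers can be led to the same state by calm and by oscillating price paths. It then either rebalances, and pays for small oscillations, or lets its holdings drift, and misses the gain from larger ones.

Several questions remain open. We do not know the exact optimal rate at a fixed fee, or what randomization can achieve. We also do not know how many registers are needed to compete with all CRPs rather than with $Q^\circ$, or whether a number independent of the horizon is enough.

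\begin{thebibliography}{99}

\bibitem[Andersson and Yehudayoff(2025)]{andersson}
Andersson, J.\,D., Yehudayoff, A. (2025). On the space complexity of online convolution. arXiv:2505.00181.

\bibitem[arXiv:2612.38058(2026)]{recent}
arXiv:2612.38058 (2026). Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$. Preprint.

\bibitem[Blum and Kalai(1999)]{blum}
Blum, A., Kalai, A. (1999). Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35, 193--205.

\bibitem[Cesa-Bianchi et~al.(2007)]{prod}
Cesa-Bianchi, N., Mansour, Y., Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 321--352.

\bibitem[Cover(1991)]{cover}
Cover, T.\,M. (1991). Universal portfolios. \emph{Mathematical Finance}, 1, 1--29.

\bibitem[Das et~al.(2013)]{das}
Das, P., Johnson, N., Banerjee, A. (2013). Online lazy updates for portfolio selection with transaction costs. \emph{AAAI Conference on Artificial Intelligence}.

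\bibitem[Deimling(1985)]{deimling}
Deimling, K. (1985). \emph{Nonlinear Functional Analysis}. Springer.

\bibitem[Helmbold et~al.(1998)]{helmbold}
Helmbold, D.\,P., Schapire, R.\,E., Singer, Y., Warmuth, M.\,K. (1998). On-line portfolio selection using multiplicative updates. \emph{Mathematical Finance}, 8, 325--347.

\bibitem[Newey and Powell(1987)]{newey}
Newey, W.\,K., Powell, J.\,L. (1987). Asymmetric least squares estimation and testing. \emph{Econometrica}, 55, 819--847.

\bibitem[Orseau et~al.(2017)]{orseau}
Orseau, L., Lattimore, T., Legg, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. \emph{Algorithmic Learning Theory}. arXiv:1901.02230.

\bibitem[Peng and Rubinstein(2023)]{pengrub}
Peng, B., Rubinstein, A. (2023). Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673.

\bibitem[Peng and Zhang(2022)]{pengzhang}
Peng, B., Zhang, F. (2022). Online prediction in sub-linear space. arXiv:2207.07974.

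\bibitem[Turinici and Brugi\`ere(2023)]{onflow}
Turinici, G., Brugi\`ere, P. (2023). Onflow: a model free, online portfolio allocation algorithm robust to transaction fees. arXiv:2312.05169.

\bibitem[Uziel and El-Yaniv(2016)]{uziel}
Uziel, G., El-Yaniv, R. (2016). Online learning of commission avoidant portfolio ensembles. arXiv:1605.00788.

\bibitem[Xie et~al.(2026)]{xie}
Xie, G.\,C., Lin, A.\,Q., Ching, W.\,K. (2026). Gated payoff-weighted net profit maximization for online portfolio selection with transaction costs. arXiv:2611.29552.

\end{thebibliography}
\end{document}
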